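# The Competitive Ratio of Linear Controllers in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goel and Hassibi compared three policies for the Linear Quadratic Regulator (LQR) with i.i.d. noise: the optimal online policy, the best static linear gain in hindsight, and the optimal offline policy. We ask whether a static gain can come within a factor of the offline cost that depends only on the dimension. Stabilizing gains cannot, even for scalar systems. We show that general gains can, when hindsight is also used to choose the initial state. Every stabilizable system with an $r$-dimensional controllable subspace has a gain whose long-run cost is at most $r+1$ times the offline cost under every noise distribution, and $r+1$ is optimal for every $r\ge1$. If the gain may depend on the noise, the worst-case ratio lies between $\frac12\log(r+1)$ and $21\sqrt{r+1}$. With the initial state fixed at zero, the best gain in hindsight obeys the same upper bounds, up to $O(1/N)$, on $N$ independent copies of the system. In particular, its cost need not converge to the online cost.

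## 1. Introduction

Consider the linear system
$$x_{t+1}=Ax_t+Bu_t+w_t,$$
with state $x_t\in\mathbb R^n$, control $u_t\in\mathbb R^m$ and i.i.d. noise $w_t$ of mean zero and covariance $W$. Round $t$ costs $x_t^\top Qx_t+u_t^\top Ru_t$. Goel and Hassibi (2020) study the time-averaged cost of three policies.

1. The **optimal online** policy uses only the past. It is a static feedback $u_t=-K_\star x_t$, with cost $\operatorname{Tr}(WP)$, where $P$ solves the algebraic Riccati equation (Kalman, 1960).
2. The **optimal offline linear** policy is the cheapest feedback $u_t=-Kx_t$, chosen among all matrices $K$ after the noise has been revealed.
3. The **optimal offline** policy is the cheapest control sequence for the revealed noise. We write its cost as $\operatorname{Tr}(WP_{\rm off})$.

Their Theorem 4 states that the first two policies have the same limiting cost. This would make the second a very weak benchmark. For the scalar system $A=0$, $B=R=1$, $Q=q$ we have $P=q$ and $P_{\rm off}=q/(q+1)$, so the ratio of online to offline cost is unbounded.

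The proof of that theorem considers only stabilizing gains, but in hindsight other gains matter too. If $A-BK$ has no eigenvalue on the unit circle, the closed loop has a bounded trajectory even when it is unstable. On that trajectory the stable modes depend on past noise and the unstable modes depend on future noise. A static gain can therefore anticipate disturbances. It must, however, divide its $n$ modes between reacting and anticipating, whereas the offline policy can use the whole state space for both. This suggests a question:

*Is there always a static gain whose cost is within a factor of the offline cost that does not depend on the entries of $A,B,Q,R$ or on the noise distribution?*

### 1.1. Contributions of this paper

Let $r\le n$ be the dimension of the controllable subspace. We begin by letting hindsight choose the initial state. This does not change the limiting cost of a stabilizing gain or of the offline policy.

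First, in Section 4 we find the almost sure limiting cost of the best gain in any class. It is the infimum over the class of $\operatorname{Tr}(WP_K)$, where $P_K$ is a two-sided version of the usual cost matrix (Theorem 1).

Second, in Section 5 we prove our main result. There is a gain $K$, depending only on $(A,B,Q,R)$, such that
$$P_K\preceq(r+1)\,P_{\rm off}$$
(Theorem 5). The construction takes the stable part of one closed loop and the unstable part of another. A gain tuned to $W$ achieves the ratio $21\sqrt{r+1}$ (Theorem 6).

Third, in Section 6 we show that $r+1$ is exactly the best constant for a gain that must serve all noise distributions. The same example forces a logarithmic ratio on tuned gains (Theorem 7). We do not determine where between $\log r$ and $\sqrt r$ the tuned ratio lies.

Fourth, in Section 7 we return to the convention $x_0=0$ of Goel and Hassibi. For a single system no uniform bound then exists. For $N$ independent copies of any system, our upper bounds hold with an additive $O(1/N)$ term, whose constant depends on the instance (Theorem 8). This gives a two-dimensional system on which their Theorem 4, as stated, fails with probability one.

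All of these results concern the strength of a benchmark. The gains we construct are in general destabilizing and cannot be run online.

## 2. Related work

### 2.1. Optimal control

Several of our tools are classical. Selecting the bounded trajectory of an unstable system through its initial state is the idea behind stable inversion (Devasia et al., 1996) and saddle-path solutions in economics (Blanchard and Kahn, 1980). Lemma 2 is a control version of the two-filter smoothing formula (Fraser and Potter, 1969), and we use convexity of the solutions of a dissipation inequality as in Willems (1971). The numbers $p_i$ in Section 5 reparametrize the LQG characteristic values of Jonckheere and Silverman (1983).

Lemma 4 reads off stable and unstable parts from the inertia of an indefinite matrix, in the spirit of Hankel-norm approximation (Adamjan et al., 1971; Glover, 1984). We have not seen two such solutions combined into one static gain, which is the step that produces the sharp constant.

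### 2.2. Online learning and control

Regret bounds against the best static gain, such as those of Cohen et al. (2018), Agarwal et al. (2019), Foster and Simchowitz (2020) and Xu (2026), require the competing gains to have a stability margin. Theorem 8 shows that dropping stability can lower the cost of this benchmark by an arbitrarily large factor.

### 2.3. Competitive analysis

Shi et al. (2020) give an example, with a fixed initial state, in which the best linear controller is arbitrarily more expensive than the offline policy. Goel and Hassibi (2021) and Sabag et al. (2022) find causal controllers with the optimal competitive ratio against adversarial disturbances, and Goel et al. (2022) combine that guarantee with low regret. These ratios depend on the system matrices. The scalar example in Section 1 shows that this is unavoidable for causal controllers, even under i.i.d. noise. We know of no earlier bound for static gains that depends only on a dimension.

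## 3. Model and preliminaries

### 3.1. Control setting

We assume that $(A,B)$ is stabilizable and $Q,R\succ0$. (Goel and Hassibi also allow singular $Q$.) The noise is i.i.d. and bounded, with mean zero and covariance $W\ne0$. We set $r=\operatorname{rank}[B\ \ AB\ \cdots\ A^{n-1}B]$.

Let $\mathrm{cost}_T(K,x_0)$ be the average cost of rounds $0,\dots,T-1$ under $u_t=-Kx_t$, starting from $x_0$. For a set $\mathcal K$ of gains, define
$$\mathrm{free}_T(\mathcal K)=\inf_{K\in\mathcal K,\ x_0\in\mathbb R^n}\mathrm{cost}_T(K,x_0),\qquad \mathrm{lin}_T=\inf_{K\in\mathbb R^{m\times n}}\mathrm{cost}_T(K,0).$$
We write $\mathrm{free}_T$ when $\mathcal K$ contains all gains. The quantity $\mathrm{lin}_T$ is the offline linear cost of Goel and Hassibi. Let $\mathrm{off}_T$ be the least average cost of any control sequence starting from $x_0=0$.

By *$N$ copies* of a system we mean the direct sum of $N$ copies of $(A,B,Q,R)$, driven by independent noises. A gain for this larger system may couple the copies.

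### 3.2. Notation and terminology

For a symmetric matrix $M$, possibly indefinite, write $M[x]=x^\top Mx$. Put
$$y=(x,u),\qquad C=\operatorname{diag}(Q,R),\qquad E=[I\ \ 0],\qquad F=[A\ \ B].$$
The dynamics become $Ey_{t+1}=Fy_t+w_t$, and round $t$ costs $C[y_t]$.

A **response** to $w\in\mathbb R^n$ is a square-summable sequence $h=(h_t)_{t\in\mathbb Z}$ in $\mathbb R^{n+m}$ such that
$$Eh_t-Fh_{t-1}=w\,\mathbf 1\{t=0\}.\tag{1}$$
Its cost is $\|h\|^2=\sum_tC[h_t]$. Responses exist by stabilizability. The cheapest one depends linearly on $w$, and we define $P_{\rm off}\succ0$ by letting $P_{\rm off}[w]$ be its cost.

Let $V\subset\mathbb R^{n+m}$ be an $n$-dimensional subspace, spanned by the columns of an $(n+m)\times n$ matrix $\Phi$. We call $V$ **hyperbolic** if $(E-zF)\Phi$ is invertible whenever $|z|=1$. In that case, taking Fourier series in (1) shows that each $w$ has exactly one response with values in $V$:
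$$\sum_th_tz^t=\Psi_V(z)w,\qquad \Psi_V(z)=\Phi\big((E-zF)\Phi\big)^{-1}.$$
Its cost is $P_V[w]$, where
$$P_V=\frac1{2\pi}\int_0^{2\pi}\Psi_V(e^{i\theta})^*\,C\,\Psi_V(e^{i\theta})\,d\theta.$$
The hyperbolic subspaces form an open subset of the Grassmannian, and $P_V$ is continuous on it.

We identify a gain $K$ with its graph $\{(x,-Kx)\}$. Thus $K$ is hyperbolic exactly when $A-BK$ has no eigenvalue of modulus one. For stabilizing $K$, the matrix $P_K$ is the usual cost matrix, so $P_K\succeq P_{K_\star}=P$.

A small perturbation of $\Phi$ makes $E\Phi$ invertible, so graphs are dense in the Grassmannian. Consequently,
$$\text{every }P_V\text{ is a limit of matrices }P_K\text{ with }K\text{ hyperbolic.}\tag{2}$$

## 4. The cost of a linear policy in hindsight

The following theorem reduces our question to one about matrices. The class $\mathcal K$ need not be bounded or have a stability margin.

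**Theorem 1.** *The following hold almost surely.*

1. *$\mathrm{off}_T\to\operatorname{Tr}(WP_{\rm off})$. The limit is the same if the offline policy also chooses $x_0$.*
2. *For any set $\mathcal K$ of gains,*
$$\limsup_{T\to\infty}\mathrm{free}_T(\mathcal K)\le\inf\{\operatorname{Tr}(WP_K):K\in\mathcal K\text{ hyperbolic}\},$$
*where $\inf\emptyset=\infty$. If $W\succ0$, then $\mathrm{free}_T(\mathcal K)$ converges to this infimum.*

**Proof.** Extend the noise to an i.i.d. sequence indexed by $\mathbb Z$.

*Upper bounds.* Let $(\Theta_jw)_j$ be either the cheapest response to $w$ or the response under a hyperbolic gain $K$. The series
$$y_t=\sum_{j\in\mathbb Z}\Theta_jw_{t-1-j}\tag{3}$$
converges in mean square and defines a stationary ergodic process. It obeys the dynamics by (1). By the ergodic theorem, its average cost tends to $\operatorname{Tr}(WP_{\rm off})$ or $\operatorname{Tr}(WP_K)$, respectively.

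In the second case $y_t$ lies in the graph of $K$, and a minimizing sequence of gains gives the inequality in part 2. In the first case, subtract the noise-free trajectory of $K_\star$ started at $Ey_0$. It decays geometrically, so we obtain a trajectory from zero with the same limiting cost.

*Lower bounds.* Write $w_t=\sum_{i=1}^d\xi^i_t\,\omega_i$, where the vectors $\omega_i$ are linearly independent and $\xi_t$ is bounded with identity covariance. Then $W=\sum_i\omega_i\omega_i^\top$. Almost surely, for all $i,i',j,j'$,
$$\frac1T\sum_{t=0}^{T-1}\xi^i_{t-j}\,\xi^{i'}_{t-j'}\to\mathbf 1\{i=i',\ j=j'\}.\tag{4}$$
Fix such a realization. Take any sequence of horizons $T\to\infty$ and any trajectories $y^T_0,\dots,y^T_{T-1}$, with arbitrary initial states, whose average costs tend to some $L<\infty$.

By Cauchy–Schwarz and a diagonal argument, we may pass to a subsequence along which all the limits
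$$h^i_j=\lim_T\frac1T\sum_{t=0}^{T-1}y^T_t\,\xi^i_{t-1-j}$$
exist. By (4) and Bessel's inequality, $\sum_i\|h^i\|^2\le L$. Since $C\succ0$, every $y_t^T$ has norm $O(\sqrt T)$. The two boundary terms are therefore negligible when we apply the dynamics, and
$$Eh^i_j-Fh^i_{j-1}=\lim_T\frac1T\sum_{t=1}^{T-1}w_{t-1}\,\xi^i_{t-1-j}=\omega_i\mathbf 1\{j=0\}.$$
So $h^i$ is a response to $\omega_i$, and $L\ge\sum_iP_{\rm off}[\omega_i]=\operatorname{Tr}(WP_{\rm off})$. This proves part 1.

Now suppose that $W\succ0$, so that $d=n$, and that the trajectories come from gains $K_T\in\mathcal K$. Along a further subsequence their graphs converge to a subspace $V$, with basis matrix $\Phi$. Each $h^i_j$ lies in $V$.

Taking Fourier series shows that $(E-zF)\Phi$ is invertible almost everywhere on the unit circle, with a square-integrable inverse. That inverse is rational, so it has no pole on the circle. Hence $V$ is hyperbolic, and so is $K_T$ for large $T$. By uniqueness of responses in $V$ and continuity,
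$$L\ge\operatorname{Tr}(WP_V)=\lim_T\operatorname{Tr}(WP_{K_T}).\qquad\blacksquare$$

When $W\succ0$ and $\mathcal K$ is the set of stabilizing gains, the limit is $\operatorname{Tr}(WP)$, and $K_\star$ attains it from $x_0=0$. So in this case the conclusion of Goel and Hassibi's Theorem 4 holds once the minimum is restricted to stabilizing gains.

## 5. A competitive linear policy

### 5.1. The structure of the offline cost

For $\lambda,\mu\in\mathbb R^n$ define
$$g(\lambda,\mu)=C^{-1}[E^\top\lambda-F^\top\mu]=Q^{-1}[\lambda-A^\top\mu]+R^{-1}[B^\top\mu].$$
Call a symmetric matrix $Y$ **feasible** if
$$Y[\lambda]-Y[\mu]\le g(\lambda,\mu)\qquad\text{for all }\lambda,\mu.\tag{5}$$
The feasible matrices form a convex set.

**Lemma 2.** *There are $Y_+,Y_-\succeq0$ such that $Y_+$ and $-Y_-$ are feasible, $Y_++Y_-=P_{\rm off}^{-1}$, and $\operatorname{rank}Y_-\le r$.*

**Proof.** Define
$$Y_+[\lambda]=\inf\sum_{t\ge0}g(\lambda_t,\lambda_{t+1}),\qquad Y_-[\lambda]=\inf\sum_{t<0}g(\lambda_t,\lambda_{t+1}),$$
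where the infima run over finitely supported sequences with $\lambda_0=\lambda$. Each is the squared Hilbert-space distance from a vector depending linearly on $\lambda$ to a fixed subspace, so each is a quadratic form. Extending a sequence by one step gives
$$Y_+[\lambda]\le g(\lambda,\mu)+Y_+[\mu],\qquad Y_-[\mu]\le Y_-[\lambda]+g(\lambda,\mu),$$
which proves feasibility.

For a finitely supported sequence $\boldsymbol\lambda=(\lambda_t)$, put $(D\boldsymbol\lambda)_t=C^{-1}(E^\top\lambda_t-F^\top\lambda_{t+1})$. In the inner product associated with the cost,
$$\|D\boldsymbol\lambda\|^2=\sum_tg(\lambda_t,\lambda_{t+1}),\qquad\langle D\boldsymbol\lambda,h\rangle=\sum_t\lambda_t^\top(Eh_t-Fh_{t-1}).$$
The responses to $0$ thus form the orthogonal complement of the range of $D$. The cheapest response $h$ to $w$ therefore lies in the closure of that range, and
$$P_{\rm off}[w]=\sup_{\boldsymbol\lambda}\big(2\langle D\boldsymbol\lambda,h\rangle-\|D\boldsymbol\lambda\|^2\big)=\sup_{\lambda_0}\big(2\lambda_0^\top w-(Y_++Y_-)[\lambda_0]\big).$$
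This is finite for every $w$, so $Y_++Y_-$ is invertible, with inverse $P_{\rm off}$.

Finally, let $\lambda$ be orthogonal to the controllable subspace, and set $\lambda_{-t}=(A^\top)^t\lambda$ for $t\ge0$. Every term $g(\lambda_{-t-1},\lambda_{-t})$ vanishes, and $\lambda_{-t}\to0$ by stabilizability. Truncating this sequence shows that $Y_-[\lambda]=0$. $\blacksquare$

### 5.2. The structure of a linear policy

Call a subspace $V_+\subset\mathbb R^{n+m}$ **forward** if three conditions hold: $E$ is injective on $V_+$; the space $S=EV_+$ contains $FV_+$; and the map $Ey\mapsto Fy$ on $S$ has spectral radius less than one. Each $s\in S$ then has a response in $V_+$ supported on $t\ge0$. We denote its cost by $\varphi_S(s)$.

Define **backward** subspaces $V_-$ by exchanging $E$ and $F$, and put $U=FV_-$. Each $v\in U$ has a response in $V_-$ supported on $t<0$, determined by $Fh_{-1}=-v$ and $Fh_{t-1}=Eh_t$ for $t<0$. We denote its cost by $\varphi_U(v)$.

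The forms $\varphi_S$ and $\varphi_U$ are positive definite on $S$ and $U$. Their convex conjugates
$$Z_S[\lambda]=\sup_{s\in S}\big(2\lambda^\top s-\varphi_S(s)\big),\qquad Z_U[\lambda]=\sup_{v\in U}\big(2\lambda^\top v-\varphi_U(v)\big)$$
define positive semidefinite matrices with ranges $S$ and $U$.

**Lemma 3.**

1. *Every hyperbolic subspace is the sum of a forward and a backward subspace with $S\oplus U=\mathbb R^n$.*
2. *Conversely, if $V_+$ is forward, $V_-$ is backward and $S\oplus U=\mathbb R^n$, then $V=V_++V_-$ is hyperbolic and $P_V=(Z_S+Z_U)^{-1}$.*
3. *The matrices $Z_S$ and $-Z_U$ are feasible.*

**Proof.** For part 1, choose the basis matrix so that $(E-F)\Phi=I$, and put $\Lambda=F\Phi$. Then $E\Phi=I+\Lambda$. Hyperbolicity says that $|\nu|\ne|1+\nu|$ for every eigenvalue $\nu$ of $\Lambda$. Let $S$ and $U$ be the real spectral subspaces of $\Lambda$ for $|\nu|<|1+\nu|$ and $|\nu|>|1+\nu|$, respectively. The maps $\Lambda(I+\Lambda)^{-1}$ on $S$ and $(I+\Lambda)\Lambda^{-1}$ on $U$ have spectral radius less than one. So $\Phi S$ is forward and $\Phi U$ is backward.

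For part 2, suppose $(E-zF)(y_++y_-)=0$, where $|z|=1$ and $y_\pm$ lies in the complexification of $V_\pm$. The components in $S$ and $U$ vanish separately, and the spectral radius conditions force $y_+=y_-=0$. So $V$ has dimension $n$ and is hyperbolic. For $s\in S$ and $v\in U$, the response to $s+v$ is the sum of two responses with disjoint supports. Hence
$$P_V[s+v]=\varphi_S(s)+\varphi_U(v).\tag{6}$$
Taking convex conjugates gives $P_V^{-1}=Z_S+Z_U$.

For part 3, let $y\in V_+$. Since $\varphi_S(Ey)=C[y]+\varphi_S(Fy)$,
$$2\lambda^\top Ey-\varphi_S(Ey)=\big(2(E^\top\lambda-F^\top\mu)^\top y-C[y]\big)+\big(2\mu^\top Fy-\varphi_S(Fy)\big).$$
The right side is at most $g(\lambda,\mu)+Z_S[\mu]$. Taking the supremum over $y$ shows that $Z_S$ is feasible. Exchanging $E$ and $F$ gives $Z_U[\mu]\le g(\lambda,\mu)+Z_U[\lambda]$. $\blacksquare$

The next lemma is a converse to part 3. It controls the dimensions of $S$ and $U$ through the inertia of a feasible matrix.

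**Lemma 4.** *Let $Y$ be feasible and invertible, with $k$ positive eigenvalues. Then there are a forward and a backward subspace with $\dim S=k$ and $\dim U=n-k$, such that*
$$\varphi_S(s)\le Y^{-1}[s]\ \text{ on }S,\qquad\varphi_U(v)\le-Y^{-1}[v]\ \text{ on }U.\tag{7}$$
*Moreover, $Z_S\succeq Y$ and $Z_U\succeq-Y$.*

**Proof.** Put $X=Y^{-1}$ and
$$G=\begin{pmatrix}E\\F\end{pmatrix},\qquad J=\begin{pmatrix}Y&0\\0&-Y\end{pmatrix},\qquad M=\begin{pmatrix}C&G^\top\\G&J\end{pmatrix}.$$
Replacing $\mu$ by $-\mu$ in (5) gives $J-GC^{-1}G^\top\preceq0$. This is the Schur complement of $C$, so $M$ has exactly $n+m$ positive eigenvalues. Since $J$ has $n$ positive eigenvalues, the other Schur complement $C-G^\top J^{-1}G$ has exactly $m$. There is therefore an $n$-dimensional subspace $V$ on which
$$C[y]\le X[Ey]-X[Fy].\tag{8}$$

The corresponding Hermitian inequality holds on the complexification of $V$. If $Ey=zFy$ with $|z|=1$, its right side vanishes, so $y=0$. Thus $V$ is hyperbolic, and we split it by Lemma 3.

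Summing (8) along the forward and backward responses gives (7). In particular, $X$ is positive definite on $S$ and negative definite on $U$. As $S\oplus U=\mathbb R^n$, their dimensions are $k$ and $n-k$.

It follows that $X$ is negative definite on the $X$-orthogonal complement $S'$ of $S$. Given $\lambda$, write $Y\lambda=s+s'$ with $s\in S$ and $s'\in S'$. Then $\lambda^\top s=X[s]$, and
$$Y[\lambda]=X[s]+X[s']\le2\lambda^\top s-X[s]\le2\lambda^\top s-\varphi_S(s)\le Z_S[\lambda].$$
The same argument for $-X$ and $U$ gives $Z_U\succeq-Y$. $\blacksquare$

### 5.3. One gain for every noise distribution

The inequalities we want are invariant under a change of state coordinates. By Lemma 2, we may assume for the rest of Section 5 that
$$P_{\rm off}=I,\qquad Y_-=\operatorname{diag}(p_1,\dots,p_n),\qquad Y_+=I-Y_-.$$
Here $p_i\in[0,1]$, and at most $r$ of the $p_i$ are nonzero. Removing them from $(0,1)$ leaves at most $r+1$ open intervals, which we call **gaps**. By convexity,
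$$Y_\alpha=\alpha Y_+-(1-\alpha)Y_-=\operatorname{diag}(\alpha-p_i)$$
is feasible for every $\alpha\in[0,1]$.

Let $\alpha<\beta$ lie in the same gap. Then $Y_\alpha$ and $Y_\beta$ are invertible and have the same number of positive eigenvalues. Apply Lemma 4 to both, and keep *the forward subspace of $Y_\beta$ and the backward subspace of $Y_\alpha$*. For this pair, $\dim S+\dim U=n$ and
$$Z_S+Z_U\succeq Y_\beta-Y_\alpha=(\beta-\alpha)I.$$
Since $Z_S$ and $Z_U$ have ranges $S$ and $U$, this forces $S\oplus U=\mathbb R^n$. By Lemma 3, the two subspaces span a hyperbolic subspace $V(\alpha,\beta)$, and
$$P_{V(\alpha,\beta)}\preceq\frac1{\beta-\alpha}\,P_{\rm off}.\tag{9}$$

**Theorem 5.** *There is a hyperbolic gain $K$, depending only on $(A,B,Q,R)$, such that $P_K\preceq(r+1)P_{\rm off}$.*

**Proof.** If some gap is longer than $1/(r+1)$, choose $\alpha,\beta$ in it with $\beta-\alpha>1/(r+1)$. Then (9) and (2) give the required gain.

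Otherwise there are exactly $r+1$ gaps, all of length $1/(r+1)$. The nonzero $p_i$ are then $1/(r+1),\dots,r/(r+1)$, so $Y_+\succeq I/(r+1)$. Lemma 4 applied to $Y_+$ gives a forward subspace with $S=\mathbb R^n$. Since $E$ is bijective on this subspace, it is the graph of a stabilizing gain $K$. By (7), $P_K\preceq Y_+^{-1}\preceq(r+1)I$. $\blacksquare$

### 5.4. A gain tuned to the noise

The bound (9) is wasteful in coordinates whose $p_i$ lies far from the chosen gap. When $W$ is known, we can exploit this.

**Theorem 6.** *For every covariance $W\ne0$ there is a hyperbolic gain $K$ with*
$$\operatorname{Tr}(WP_K)\le21\sqrt{r+1}\,\operatorname{Tr}(WP_{\rm off}).$$

**Proof.** Let $V=V(\alpha,\beta)$, and put $\delta=\beta-\alpha$, $a_i=\beta-p_i$ and $b_i=\alpha-p_i$. Then $a_ib_i>0$.

Write $w=s+v$ with $s\in S$ and $v\in U$. Since $\varphi_S(s)$ and $\varphi_U(v)$ are costs of responses and $P_{\rm off}=I$, they are at least $|s|^2$ and $|v|^2$. Together with (6) and (7), this gives
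$$P_V[w]\le2\varphi_S(s)+2\varphi_U(v)-|s|^2-|v|^2\le\sum_i(\sigma_is_i^2-\tau_iv_i^2),$$
where $\sigma_i=2/a_i-1$ and $\tau_i=2/b_i+1$. We have
$$\tau_i-\sigma_i=\frac{2(\delta+a_ib_i)}{a_ib_i}>0,\qquad\sigma_i\tau_i=\frac{4-2\delta-a_ib_i}{a_ib_i}\le\frac4{a_ib_i}.$$
The maximum of $\sigma_is_i^2-\tau_iv_i^2$ subject to $s_i+v_i=w_i$ is $\sigma_i\tau_iw_i^2/(\tau_i-\sigma_i)$. Therefore
$$P_V\preceq\operatorname{diag}\Big(\frac2{\delta+a_ib_i}\Big).\tag{10}$$

Let $J^*$ be the infimum of $\operatorname{Tr}(WP_K)$ over hyperbolic gains. Consider a gap of length $\ell$, at distance $d_i$ from $p_i$, and let $\alpha,\beta$ tend to its endpoints. The denominator in (10) tends to $\ell+d_i(d_i+\ell)$. Since $d_i+\ell\le1$, every point $\theta$ of the gap satisfies
$$(\theta-p_i)^2\le(d_i+\ell)^2\le\ell+d_i(d_i+\ell).$$
Using (2), we obtain
$$J^*\le\sum_i\frac{2W_{ii}}{\max\{\ell,(\theta-p_i)^2\}}.$$

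The gaps of length at least $\ell_0=1/(3(r+1))$ have total length at least $2/3$. Averaging over $\theta$ in their union gives
$$J^*\le3\operatorname{Tr}(W)\int_{\mathbb R}\frac{d\theta}{\max\{\ell_0,\theta^2\}}=12\sqrt{3(r+1)}\,\operatorname{Tr}(W).$$
The theorem follows because $12\sqrt3<21$. $\blacksquare$

## 6. The limits of linear policies

Our lower bounds come from a conveyor belt with $n=r+1\ge2$ stations. Coordinate $j$ of the state is the defect of the item at station $j$. Each item advances one station per round, can be corrected on entering stations $2,\dots,n$, and is inspected at the last one. Formally, for $\varepsilon>0$,
$$Ae_j=e_{j+1}\ (j<n),\quad Ae_n=0,\quad B=[e_2\ \cdots\ e_n],\quad R=I,\quad Q=e_ne_n^\top+\varepsilon I.\tag{11}$$
The matrix $A$ is nilpotent, and the controllable subspace has dimension $r$. Let $H_n=\sum_{k=1}^n1/k$.

**Theorem 7.** *The system (11) satisfies $P_{\rm off}\preceq(1/n+\varepsilon n)I$. For every $N\ge1$, every hyperbolic gain $K$ for $N$ copies of this system satisfies*
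$$\lambda_{\max}(P_K)\ge1,\qquad\operatorname{Tr}P_K\ge\tfrac12NH_n.$$

**Proof.** To respond to $e_j$, apply the correction $-1/n$ to the affected item at each of stations $2,\dots,n$, including those it passes before the disturbance. Its final defect is $1/n$, and its defect never exceeds $1$ in absolute value. The cost is at most
$$\frac{n-1}{n^2}+\frac1{n^2}+\varepsilon n=\frac1n+\varepsilon n.$$
Different values of $j$ affect different items, so these responses are orthogonal. This proves the bound on $P_{\rm off}$.

Now split the graph of $K$ by Lemma 3, and put $Z=Z_S+Z_U=P_K^{-1}$. We regard the state of the $N$ copies as $n$ blocks in $\mathbb R^N$, one for each station.

Fix $1\le k\le n$. Given $a=(a_1,\dots,a_{n+k})$ with blocks in $\mathbb R^N$, define the windows
$$\lambda^{(i)}=(a_{i+1},\dots,a_{i+n}),\qquad0\le i\le k.$$
Since $\lambda^{(i+1)}-A^\top\lambda^{(i)}=(0,\dots,0,a_{i+n+1})$, we have
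$$g(\lambda^{(i+1)},\lambda^{(i)})=\frac{|a_{i+n+1}|^2}{1+\varepsilon}+\sum_{j=2}^n|a_{i+j}|^2\le|\lambda^{(i+1)}|^2.$$

Impose the conditions $\lambda^{(0)}\perp S$ and $\lambda^{(k)}\perp U$. These are $nN$ linear equations, so they define a space $\mathcal A_k$ of dimension at least $kN$. On $\mathcal A_k$ we have $Z_S\lambda^{(0)}=0$ and $Z_U\lambda^{(k)}=0$. Applying feasibility of $Z_S$ and $-Z_U$ to consecutive windows gives
$$Z[\lambda^{(k)}]\le\sum_{i=1}^k|\lambda^{(i)}|^2,\qquad Z[\lambda^{(0)}]\le\sum_{i=1}^k|\lambda^{(i)}|^2.\tag{12}$$

*The largest eigenvalue.* Take $k=1$ and a nonzero $a\in\mathcal A_1$. Then $\lambda^{(1)}\ne0$, since otherwise (12) would force $\lambda^{(0)}=0$ as well. The inequality $Z[\lambda^{(1)}]\le|\lambda^{(1)}|^2$ shows that $\lambda_{\min}(Z)\le1$, and so $\lambda_{\max}(P_K)\ge1$.

*The trace.* The subspaces $S^\perp$ and $U^\perp$ are complementary and $Z$-orthogonal. If the columns of $O_1$ and $O_2$ are orthonormal bases for them, then
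$$Z^{-1}=\sum_{i=1}^2O_i(O_i^\top ZO_i)^{-1}O_i^\top.$$
Hence $\operatorname{Tr}P_K=\operatorname{Tr}\widetilde Z^{-1}$, where $\widetilde Z=\operatorname{diag}(O_1^\top ZO_1,\,O_2^\top ZO_2)$ represents the form $Z[\lambda]+Z[\mu]$ on $S^\perp\times U^\perp$.

Since $k\le n$, the first and last windows cover $a$, so $|a|^2\le|\lambda^{(0)}|^2+|\lambda^{(k)}|^2$. The map $a\mapsto(\lambda^{(0)},\lambda^{(k)})$ is therefore injective on $\mathcal A_k$, and (12) gives
$$Z[\lambda^{(0)}]+Z[\lambda^{(k)}]\le2k|a|^2\le2k\big(|\lambda^{(0)}|^2+|\lambda^{(k)}|^2\big).$$
By the min–max principle, $\widetilde Z$ has at least $kN$ eigenvalues that are at most $2k$. This holds for each $k=1,\dots,n$, so $\operatorname{Tr}\widetilde Z^{-1}\ge\sum_{k=1}^nN/(2k)$. $\blacksquare$

## 7. The optimal offline linear policy started at zero

We now fix $x_0=0$. For a single system, no uniform competitive ratio is possible. To see this, take $A=a>1$, $B=Q=R=1$ and uniform noise $w_t=\pm1$.

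- If $|a-K|\ge2$, then $|x_t|\ge1$ for all $t\ge1$ by induction.
- If $|a-K|<2$, then $1=(x_{t+1}-(a-K)x_t)^2\le5(x_t^2+x_{t+1}^2)$.

So $\liminf_T\mathrm{lin}_T\ge1/10$. On the other hand, the response under $K=0$ shows that $P_{\rm off}\le1/(a^2-1)$, which tends to zero as $a$ grows.

The next theorem shows that this obstruction need affect only $n$ copies of a system, however many copies there are.

**Theorem 8.** *Let $K$ be a hyperbolic gain for a system with $n$ states. For $N\ge n$ copies of the system, almost surely,*
$$\limsup_{T\to\infty}\mathrm{lin}_T\le(N-n)\operatorname{Tr}(WP_K)+n\operatorname{Tr}(WP).$$

**Proof.** Let $\mathbf Y_t$ be the $N\times(n+m)$ matrix whose $i$-th row is the stationary trajectory (3) of copy $i$ under $K$. Let $\widehat{\mathbf Y}_t$ be the corresponding matrix of trajectories under $K_\star$, started at zero. The copies are independent and have mean zero, so the ergodic theorem gives, almost surely,
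$$\frac1T\sum_{t<T}\mathbf Y_tC\mathbf Y_t^\top\to\operatorname{Tr}(WP_K)I_N,\qquad\frac1T\sum_{t<T}\widehat{\mathbf Y}_tC\widehat{\mathbf Y}_t^\top\to\operatorname{Tr}(WP)I_N.\tag{13}$$

Fix such a realization. The matrix $\mathbf Y_0E^\top$ of initial states has $n$ columns. Choose an orthogonal projection $\Pi$ on $\mathbb R^N$, of rank $n$, whose range contains them. Then
$$(I-\Pi)\mathbf Y_t+\Pi\widehat{\mathbf Y}_t$$
is a trajectory of the $N$ copies under the given noise, and its initial state is zero. It is generated by the static gain
$$(I-\Pi)\otimes K+\Pi\otimes K_\star,$$
which is a candidate in the infimum defining $\mathrm{lin}_T$ for every $T$.

Since $\Pi(I-\Pi)=0$, the cost of round $t$ is
$$\operatorname{Tr}\big((I-\Pi)\mathbf Y_tC\mathbf Y_t^\top\big)+\operatorname{Tr}\big(\Pi\widehat{\mathbf Y}_tC\widehat{\mathbf Y}_t^\top\big).$$
The result follows from (13). $\blacksquare$

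For example, take $A=0$, $B=R=1$, $Q=5$ and uniform $\pm1$ noise. Then $P=5$, while $K=-2$ has $P_K=(5+4)\sum_{j\ge1}4^{-j}=3$. For two copies of this system,
$$\limsup_{T\to\infty}\mathrm{lin}_T\le8\quad\text{almost surely,}$$
whereas the optimal online cost is $10$. This system meets every hypothesis of Theorem 4 of Goel and Hassibi (2020), so that theorem does not hold for the minimum over all gains.

## 8. Competitive ratio bounds

We now collect our results as statements about realized costs. Put $\kappa_r=\min\{r+1,\ 21\sqrt{r+1}\}$.

**Theorem 9.** *Under the assumptions of Section 3.1, the following hold, with all limits understood almost surely.*

1. *Every system has a gain $K$ such that, for every noise distribution,*
$$\limsup_{T\to\infty}\frac{\mathrm{free}_T(\{K\})}{\mathrm{off}_T}\le r+1.$$
*For each $r\ge1$, this statement is false with any smaller constant.*

2. *For every system and noise distribution, $\limsup_T\mathrm{free}_T/\mathrm{off}_T\le\kappa_r$. For $N\ge n$ copies started at zero,*
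$$\limsup_{T\to\infty}\frac{\mathrm{lin}_T}{\mathrm{off}_T}\le\kappa_r+\frac nN\cdot\frac{\operatorname{Tr}(WP)}{\operatorname{Tr}(WP_{\rm off})},$$
*where the quantities on the right refer to one copy.*

3. *For each $r\ge1$ and $c<H_{r+1}/2$, there are a system with controllable dimension $r$ and a noise distribution such that, for any number of copies,*
$$\liminf_{T\to\infty}\frac{\mathrm{lin}_T}{\mathrm{off}_T}\ge\lim_{T\to\infty}\frac{\mathrm{free}_T}{\mathrm{off}_T}>c.$$

**Proof.** The upper bounds follow from Theorems 1, 5, 6 and 8, since the offline cost of $N$ copies tends to $N\operatorname{Tr}(WP_{\rm off})$.

For sharpness in part 1, let $0<c<r+1=n$, and take the system (11) with $c(1/n+\varepsilon n)<1$. If $K$ is hyperbolic, Theorem 7 gives a unit vector $w$ with
$$P_K[w]\ge1>cP_{\rm off}[w].$$
By Theorem 1, bounded noise with covariance $ww^\top+\eta I$ yields a ratio above $c$ for small $\eta>0$. If $K$ is not hyperbolic, Theorem 1 shows that its limiting cost is infinite when $W=I$.

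For part 3, take the system (11) with $W=I$. By Theorems 1 and 7, the limit of $\mathrm{free}_T/\mathrm{off}_T$ is at least $H_n/(2(1+\varepsilon n^2))$ for every $N$. This exceeds $c$ when $\varepsilon$ is small, and $\mathrm{lin}_T\ge\mathrm{free}_T$ by definition. $\blacksquare$
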